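# A Short Proof of Identification with Remotely Sensed Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract**

An experiment may record a remotely sensed variable (RSV), such as a satellite image, but not the economic outcome that generates it. Rambachan, Singh and Viviano show that the treatment effect can then be recovered with the help of an observational sample, through a moment restriction conditional on the RSV. Their proof writes the density of the RSV as a mixture and inverts each density by Bayes' rule. We give a shorter proof that needs neither step. The residual in their moment restriction has mean zero at every value of the outcome, by randomization alone. Their stability and exclusion assumptions say that conditioning further on the RSV does not change this mean. One calculation covers both cases of the theorem, with and without direct effects of the treatment on the RSV. It allows arbitrary covariates and places no density or support condition on the RSV.

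## 1 Introduction

Outcomes such as consumption or crop burning are expensive to survey, whereas the traces they leave in satellite images are cheap to collect. A researcher may therefore hold two incomplete datasets: an experiment that links the treatment to a remotely sensed variable (RSV), and an observational sample that links the outcome to the RSV. Rambachan, Singh and Viviano (2024) show how to combine them when the outcome generates the RSV in the same way in both. Their main result, stated in two equivalent forms as their Theorems 3.1 and 3.2, is that the distribution of potential outcomes solves a linear moment restriction conditional on the RSV.

This restriction is useful because it does not involve the density of the RSV. Its proof, however, is a calculation with that density. The authors first prove a lemma expressing the density in each experimental arm as a mixture of observational densities. They then apply Bayes' rule to both sides, cancel the density of the RSV given covariates, and rewrite the result as a conditional moment. The calculation is carried out once with direct effects of the treatment on the RSV and once without. The June 2026 revision follows the same route (Rambachan, Singh and Viviano, 2026, Section 3.1).

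Our contribution is to verify the restriction directly. For intuition, consider a binary outcome indicating whether a field was burned. The moment restriction compares an experimental arm with a reweighted observational sample. The weights are exactly those that give the two groups the same share of burned fields. The comparison therefore nets to zero among burned fields, and again among unburned fields. Once we know whether a field was burned, its image says nothing about which group it came from. So the comparison also nets to zero given the image, which is the theorem.

The general proof consists of one displayed equation, in which the RSV does not appear, and one use of conditional independence. It shows that the restriction holds even conditional on the unobserved outcome. The mixture lemma, from which the original proof starts, becomes a corollary.

**Related Work:** The model, the theorem and the resulting estimands are due to Rambachan, Singh and Viviano (2024, 2026). Theirs is the only earlier proof of this theorem that we know of. It is already elementary, so our gain lies in removing steps and regularity conditions.

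The device we use comes from the literature on nonignorable missing data. There, an inverse probability residual has mean zero given the outcome, and hence given an instrument or "shadow variable" (D'Haultfœuille, 2010; Miao and Tchetgen Tchetgen, 2016). Chen, Simchi-Levi and Xiong (2026) apply this model to AI-generated measurements, and Kawato (2026) uses a similar restriction to combine two samples. Rambachan, Singh and Viviano (2026) discuss shadow variables as a related single-sample model. What we add is the observation that the device applies to their two-sample residual as written, in both of their cases at once.

Stability of the RSV is also a conditional form of label shift (Saerens, Latinne and Decaestecker, 2002), whose equivalence with the missing data assumption is noted by Miller and Futoma (2023). That literature recovers outcome distributions by matching moments across samples (Lipton, Wang and Smola, 2018; Vaz, Izbicki and Stern, 2019; Tian, Zhang and Zhao, 2023; Liu, Wang and Han, 2026). Remark 2 compares our proof with those obtained by adapting either literature.

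## 2 Setup and Identifying Assumptions

We follow the notation of Rambachan, Singh and Viviano (2024). A unit belongs to the experimental sample ($S=e$) or the observational sample ($S=o$). It has covariates $X$, a treatment $D\in\{0,1\}$, an RSV $R$, and potential outcomes $Y(0),Y(1)$. The realized outcome $Y=Y(D)$ is recorded only when $S=o$.

Outcomes lie in a finite set $\mathcal Y$. This matches the original setting, where outcomes are discrete with probabilities bounded away from zero. Appendix A removes the restriction. The variables $X$ and $R$ take values in arbitrary measurable spaces. Every statement concerns the distribution of a single unit, so we need no assumption on sampling across units. Equalities between random variables hold almost surely.

### 2.1 Causal Estimands

For a known function $w:\mathcal Y\to\mathbb R$, the target is $\theta_w=\mathbb E[w(Y(1))-w(Y(0))\mid S=e]$. Writing

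$$\tau_{d,y}(X)=\mathbb P\{Y(d)=y\mid X,S=e\},$$

we have

$$\theta_w=\mathbb E\Big[\sum_{y\in\mathcal Y}w(y)\{\tau_{1,y}(X)-\tau_{0,y}(X)\}\,\Big|\,S=e\Big].\tag{1}$$

It therefore suffices to recover the vector $\tau_d(X)=(\tau_{d,y}(X))_{y\in\mathcal Y}$ for each $d$.

### 2.2 Identifying Assumptions

We keep the original numbering of the three assumptions, and retain only the parts of the first that we use.

**Assumption 1** (Randomized experiment)**.** $D\perp\!\!\!\perp\{Y(0),Y(1)\}\mid X,S=e$, and $\mathbb P(D=d,S=e\mid X)>0$ for $d\in\{0,1\}$.

**Assumption 2** (Stability)**.** $S\perp\!\!\!\perp R\mid X,Y,D$.

**Assumption 3** (Treatment variation or no direct effect)**.** One of the following holds:

1. $0<\mathbb P(D=1\mid X,S=o)<1$;
2. $D\perp\!\!\!\perp R\mid X,Y$.

Experimental arm $d$ will be compared with observational units whose treatment is $\bar d$, where

$$(\bar d,\bar D)=\begin{cases}(d,D)&\text{under Assumption 3.1,}\\(0,0)&\text{under Assumption 3.2.}\end{cases}$$

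If both conditions hold, either convention may be used. The index $\bar d$ is from the original paper. Its random counterpart $\bar D$ lets us treat the two cases together.

The theorem is stated in terms of the normalized indicators

$$U_d=\frac{1\{D=d,S=e\}}{\mathbb P(D=d,S=e\mid X)},\qquad V_{y,\bar d}=\frac{1\{Y=y,S=o,D=\bar d\}}{\mathbb P(Y=y,S=o,D=\bar d\mid X)},$$

and the residual

$$M_d=U_d-\sum_{y\in\mathcal Y}V_{y,\bar d}\,\tau_{d,y}(X).\tag{2}$$

Like the original statement, ours presupposes that these denominators are positive. Remark 3 treats the case where they are not. Each normalized indicator has mean one given $X$, so $\mathbb E|M_d|\le 2$.

## 3 Main Result

We first illustrate the argument in the simplest case. The general proof in Section 3.2 does not rely on the illustration.

### 3.1 Special Case: A Binary Outcome

Suppose that $Y\in\{0,1\}$, there are no covariates, and Assumptions 1, 2 and 3.2 hold. With $p_d=\mathbb P\{Y(d)=1\mid S=e\}$, the residual is

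$$M_d=U_d-p_dV_{1,0}-(1-p_d)V_{0,0}.$$

**Step 1: Balance in the outcome** By randomization, $U_d$ integrates to $p_d$ over the event $\{Y=1\}$. By construction, so does $p_dV_{1,0}$, while $V_{0,0}$ vanishes there. The event $\{Y=0\}$ is symmetric. Hence $\mathbb E[M_d\mid Y]=0$.

**Step 2: Balance in the RSV** Given $Y$, the residual depends only on $(S,D)$, which is independent of $R$. Hence $\mathbb E[M_d\mid Y,R]=0$, and so $\mathbb E[M_d\mid R]=0$.

In particular, for any bounded $H$ we have $\mathbb E[H(R)(M_1-M_0)]=0$. When the denominator below is nonzero, this is the ratio formula of the original paper:

$$p_1-p_0=\frac{\mathbb E[H(R)(U_1-U_0)]}{\mathbb E[H(R)(V_{1,0}-V_{0,0})]}.$$

### 3.2 General Identification Result

**Theorem 3.1** (Identification by conditional moments)**.** *Let Assumptions 1, 2 and 3 hold. For $d\in\{0,1\}$, we have $\mathbb E[M_d\mid X,Y,R]=0$, and hence*

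$$\mathbb E[M_d\mid X,R]=0.\tag{3}$$

*Proof.* Let $Z=(X,Y,\bar D)$. Multiplying (2) by $1\{Y=y\}$ leaves one term of the sum, so for every $y\in\mathcal Y$,

$$\mathbb E[M_d\,1\{Y=y\}\mid X]=\mathbb P(Y=y\mid X,D=d,S=e)-\tau_{d,y}(X)=0,\tag{4}$$

where the last equality is randomization. Since $M_d$ vanishes unless $\bar D=\bar d$, this says that $\mathbb E[M_d\mid Z]=0$.

The distribution of $R$ given $(X,Y,D,S)$ depends only on $Z$: Assumption 2 removes $S$, and Assumption 3.2, when it is the case in force, removes $D$. Since $M_d$ is a function of $(X,Y,D,S)$, it is independent of $R$ given $Z$. Thus $\mathbb E[M_d\mid Z,R]=\mathbb E[M_d\mid Z]=0$, and both claims follow by iterated expectations. □

Equation (3) is Theorem 3.2 of Rambachan, Singh and Viviano (2024). It is also both parts of their Theorem 3.1. Indeed, their prediction weights are, by definition, $\pi_d(X,R)=\mathbb E[U_d\mid X,R]$ and $\gamma_{y,\bar d}(X,R)=\mathbb E[V_{y,\bar d}\mid X,R]$, so (3) reads

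$$\pi_d(X,R)=\sum_{y\in\mathcal Y}\gamma_{y,\bar d}(X,R)\,\tau_{d,y}(X).\tag{5}$$

Their Corollary 3.1 and Lemma 3.1 follow, as the first two parts of the next result. Let $W_{\bar d}=(V_{y,\bar d})_{y\in\mathcal Y}$.

**Corollary 3.1** (Representations, mixtures and individual terms)**.** *Let Assumptions 1, 2 and 3 hold, and let $d\in\{0,1\}$.*

1. *For any vector $H_d=H_d(X,R)$ such that $H_dU_d$ and $H_dW_{\bar d}^\top$ are integrable given $X$,*
$$\mathbb E[H_dU_d\mid X]=\mathbb E[H_dW_{\bar d}^\top\mid X]\,\tau_d(X).$$
*If the matrix on the right has full column rank for both values of $d$, then $\theta_w$ is identified.*

2. *For every measurable set $C$,*
$$\mathbb P(R\in C\mid X,D=d,S=e)=\sum_{y\in\mathcal Y}\mathbb P(R\in C\mid X,Y=y,S=o,D=\bar d)\,\tau_{d,y}(X).$$

3. *Equation (5) holds term by term: wherever $\pi_d(X,R)>0$,*
$$\pi_d(X,R)\,\mathbb P(Y=y\mid X,R,D=d,S=e)=\gamma_{y,\bar d}(X,R)\,\tau_{d,y}(X).$$

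*Proof.* See Appendix B.1. □

The third part says that the summands in (5), once normalized, are the correct outcome predictions in the experiment. It is the prior adjustment formula of Saerens, Latinne and Decaestecker (2002) in this setting.

**Remark 1** (The 2026 formulation)**.** Rambachan, Singh and Viviano (2026) allow continuous covariates, which Theorem 3.1 covers. They also single out a baseline outcome $y_K$. Substituting $\tau_{d,y_K}=1-\sum_{y\ne y_K}\tau_{d,y}$ into (2) puts (3) in that form.

Under Assumption 3.2, they use the whole observational sample, replacing $V_{y,0}$ by $V_y=1\{Y=y,S=o\}/\mathbb P(Y=y,S=o\mid X)$. Our proof is unchanged, because $\bar D=\bar d$ for every unit in this case. Subtracting the two arms gives their Theorem 1:

$$\mathbb E\Big[U_1-U_0-\sum_{y\neq y_K}(V_y-V_{y_K})\{\tau_{1,y}(X)-\tau_{0,y}(X)\}\,\Big|\,X,R\Big]=0.$$

Both versions of their paper assume that the RSV has a density bounded away from zero. That condition is not needed for these identities. □

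**Remark 2** (Comparison with other short arguments)**.** Two other proofs can be assembled from the related literature.

The label shift argument shows that reweighted observational moments of $h(R)$ match experimental ones, for every bounded $h$. It can also avoid densities. However, it still proves the mixture identity first, now in terms of test functions, and then converts that identity into (3).

The shadow variable argument is closer to ours. Let $A=\{D=d,S=e\}$ and $B=\{D=\bar d,S=o\}$, and define the selection probability $q(X,Y)=\mathbb P(B\mid X,Y,A\cup B)$. Appendix B.2 shows that

$$M_d=\frac{1_{A\cup B}}{\mathbb P(A\mid X)}\Big(1-\frac{1_B}{q(X,Y)}\Big).\tag{6}$$

Thus $M_d$ is a rescaling of the residual of D'Haultfœuille (2010) on the subpopulation $A\cup B$. To derive (3) from his restriction, one would pass to this subpopulation, check the exclusion restriction there, and compute $q$ by Bayes' rule. Equation (4) makes that reduction unnecessary. □

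**Remark 3** (Empty cells)**.** The assumptions of the 2024 paper do not force $b_y(X)=\mathbb P(Y=y,S=o,D=\bar d\mid X)$ to be positive. For example, they allow $Y=D$ throughout the observational sample. The 2026 revision addresses this by conditioning its overlap requirement on $Y$.

If we set $V_{y,\bar d}=0$ when $b_y(X)=0$, the left side of (4) equals $\tau_{d,y}(X)1\{b_y(X)=0\}$. So the proof goes through whenever $\tau_{d,y}(X)=0$ on empty cells. This condition is also necessary for (3), because $\mathbb E[M_d\mid X]=\sum_y\tau_{d,y}(X)1\{b_y(X)=0\}$. □

## A Non-Discrete Outcomes

The same proof applies when $Y$ takes values in an arbitrary measurable space. As is usual under label shift, the weight $\tau_{d,y}(X)/b_y(X)$ becomes a density ratio for the outcome.

**Theorem A.1** (Conditional moments for general outcomes)**.** *Let Assumptions 1, 2 and 3 hold. Suppose that a measurable function $\rho_d\ge0$ satisfies, for every measurable $C\subseteq\mathcal Y$,*

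$$\mathbb P\{Y(d)\in C\mid X,S=e\}=\mathbb E\big[1\{Y\in C,S=o,D=\bar d\}\,\rho_d(X,Y)\mid X\big].$$

*Then the conclusions of Theorem 3.1 hold for $M_d=U_d-1\{S=o,D=\bar d\}\rho_d(X,Y)$.*

*Proof.* Taking $C=\mathcal Y$ shows that $\mathbb E|M_d|\le2$. By randomization, for every $C$,

$$\mathbb E[M_d1\{Y\in C\}\mid X]=\mathbb P(Y\in C\mid X,D=d,S=e)-\mathbb P\{Y(d)\in C\mid X,S=e\}=0.$$

Since $M_d$ vanishes unless $\bar D=\bar d$, it integrates to zero over every measurable rectangle in $Z=(X,Y,\bar D)$. Hence $\mathbb E[M_d\mid Z]=0$, by the $\pi$–$\lambda$ theorem. The second paragraph of the proof of Theorem 3.1 applies without change. □

Uniqueness of the solution $\rho_d$ is a separate question, for which a completeness condition replaces the rank condition (see Liu, Wang and Han, 2026, Lemma 1). Rambachan, Singh and Viviano (2026, Section 5.6) give their own extension to continuous outcomes.

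## B Proofs of Additional Results

### B.1 Proof of Corollary 3.1

For the first part, (3) gives $\mathbb E[H_dM_d\mid X]=\mathbb E[H_d\,\mathbb E(M_d\mid X,R)\mid X]=0$. Substituting $M_d=U_d-W_{\bar d}^\top\tau_d(X)$ yields the stated equation. If $G=\mathbb E[H_dW_{\bar d}^\top\mid X]$ has full column rank, then

$$\tau_d(X)=(G^\top G)^{-1}G^\top\,\mathbb E[H_dU_d\mid X].$$

The right side depends only on the distribution of observed variables, and (1) then gives $\theta_w$.

For the second part, take $H_d=1\{R\in C\}$ in the first.

For the third part, $\mathbb E[M_d\mid X,Y,R]=0$ implies $\mathbb E[M_d1\{Y=y\}\mid X,R]=0$. That is,

$$\frac{\mathbb P(Y=y,D=d,S=e\mid X,R)}{\mathbb P(D=d,S=e\mid X)}=\gamma_{y,\bar d}(X,R)\,\tau_{d,y}(X).$$

Where $\pi_d(X,R)>0$, the left side equals $\pi_d(X,R)\,\mathbb P(Y=y\mid X,R,D=d,S=e)$. □

### B.2 Proof of Equation (6)

The events $A$ and $B$ are disjoint. By Bayes' rule and randomization,

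$$\frac1{q(X,y)}-1=\frac{\mathbb P(Y=y,A\mid X)}{\mathbb P(Y=y,B\mid X)}=\frac{\mathbb P(A\mid X)\,\tau_{d,y}(X)}{b_y(X)}.$$

Both sides of (6) therefore equal $1/\mathbb P(A\mid X)$ on $A$, equal $-\tau_{d,y}(X)/b_y(X)$ on $B\cap\{Y=y\}$, and vanish elsewhere. □
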